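\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Delay Laws for Content-Adaptive Speculation Control in Edge-Cloud LLM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In edge-cloud speculative decoding, a device must decide how many tokens to draft before it pays for a round trip to the verifier. For a constant acceptance probability $\alpha$, Sun et al.\ proved that one token is optimal below a critical delay, and that the optimal length is $\Theta(\log d/\log(1/\alpha))$ at large delay $d$. They left content-dependent and non-stationary acceptance open. We solve that problem, allowing arbitrary dependence between the verdicts and the drafter's observations. We determine the critical delay exactly and give a necessary and sufficient condition for logarithmic scaling. If the accepted prefix has finite moments of all orders, then almost surely the optimal length is asymptotic to $(\log d)/\mu$ if and only if the posterior probability that the draft is still valid decays at exponential rate $\mu$. With only a $p$-th moment the length can grow by a further factor $p/(p-1)$, and this factor is sharp. The law extends to Markov-modulated channels. It also covers stationary sources whose best fixed length is polynomial in $d$. We then find the cost of learning the optimal rule under a finite-state acceptance model. With $\ell$ the logarithm of the delay in token times, the minimax regret over $T$ rounds is $\Theta\bigl(\ell\sqrt T+\ell^2\log(1+T/\ell)\bigr)$, and our algorithm has bounded regret on every fixed instance. The earlier guarantee is linear in the delay and unbounded in $T$.
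\end{abstract}

\section{Introduction}
\label{sec:intro}

Speculative decoding~\cite{leviathan,chen} speeds up a large language model (LLM) by having a small model write a draft, which the large model checks in one pass. When the small model runs on an edge device and the large one in the cloud, each check costs a network round trip. A long draft spreads this cost over more tokens, but everything drafted after the first rejection is wasted.

Sun et al.~\cite{sun} posed this tradeoff as an optimal stopping problem with a ratio objective. Their central result~\cite[Thm.~4]{sun} assumes that tokens are accepted independently with a common probability $\alpha$. It gives a critical delay below which a single token is optimal, and it shows that the optimal length is $\Theta(\log d/\log(1/\alpha))$ for large mean delay $d$. In this model the optimal length is also known exactly, through the Lambert $W$ function~\cite{zheng}.

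In that model the drafter learns nothing from its own draft, so on a constant channel a stopping rule is just a fixed length. A real drafter sees its tokens and its confidence in them, and easy and hard passages come in runs. The authors of~\cite{sun} name content-dependent, non-stationary acceptance as future work. They also observe that heavy-tailed acceptance makes the optimal fixed length super-logarithmic. This leaves three questions.
\begin{itemize}
\item \textit{Q1: When does logarithmic scaling hold for general content?} What are the constant and the critical delay?
\item \textit{Q2: What is gained by observing the content?} Can it change the order of the draft length?
\item \textit{Q3: How does the cost of learning the optimal rule depend on the delay?}
\end{itemize}

Our answers are expressed through $Q_n$, the probability that the first $n$ draft tokens will all be accepted, given what the drafter has seen by then. The contributions are as follows.
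\begin{itemize}
\item \textit{A general phase transition and scaling law.} Theorem~\ref{thm:main} gives the exact critical delay for arbitrary content. It determines the lower and upper limits of the optimal length divided by $\log d$ from the decay of $Q_n$, with no stationarity assumption. The scaling law also holds on Markov-modulated channels. Proposition~\ref{prop:sharp} shows that its dependence on moments is sharp (\S\ref{sec:theory}).

\item \textit{The value of content information.} For observed stationary ergodic acceptance probabilities $\alpha_n$, the length is asymptotic to $\log d/\E\log(1/\alpha_1)$ (Corollary~\ref{cor:ergodic}). The best fixed length for such a source can exceed $d^{1-\varepsilon}$. When the accepted prefix is geometric, the constant $1/\log(1/\alpha)$ is the worst case over all observations (Theorem~\ref{thm:voi}).

\item \textit{Minimax-optimal learning.} Under a finite-state acceptance model that contains the geometric one, we learn the optimal adaptive rule with regret polylogarithmic in $d$ (Theorem~\ref{thm:upper}). A lower bound matches the rate for every horizon (Theorem~\ref{thm:lower}). The algorithm of~\cite{sun} has regret $\Omega(d)$ in this model (\S\ref{sec:online}).
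\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} proves the structural results, Section~\ref{sec:online} treats learning, and Section~\ref{sec:conclusion} concludes. The paper is theoretical and reports no experiments.

\section{Related Work}
\label{sec:related}

Four lines of work bear on our results. For each we say what we use and what it leaves open.

\subsection{Communication-Aware Draft Lengths}

Zheng and Yang~\cite{zheng} derived the Lambert $W$ formula for the best fixed length under geometric acceptance. Related optimizations appear for multi-access systems~\cite{multispin} and for throughput scaling laws~\cite{sdsl}. Sun et al.~\cite{sun} proved delay monotonicity and the theorem quoted above. They also obtained threshold policies for Markov channels, under a bounded horizon and monotonicity hypotheses. We keep their cost model and objective. All of these results use a constant acceptance probability along the draft.

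\subsection{Adaptive Drafting}

SpecDec++~\cite{specdec} models drafting as a Markov decision process and shows that stopping is optimal once the probability of a rejection passes a threshold. LibraSpec~\cite{libra} uses marginal gains and unimodality for diffusion drafters. Pan~\cite{pan} shows by a first-passage argument that, for dependent text, a draft tree with $B$ nodes accepts about $\log B$ tokens divided by a cross-entropy rate. That law concerns the accepted length at a given budget. Ours concerns the length that an optimal rule chooses at a given delay.

\subsection{Optimal Stopping Theory}

We use Dinkelbach's linearization~\cite{dinkelbach} and the Snell envelope~\cite{chow,ferguson}. Our index is the Gittins index~\cite{gittins} in its non-Markov form~\cite{varaiya}, and Theorem~\ref{thm:index} is an application of this classical theory.

After linearization, drafting becomes Bayesian detection of the first rejection, with a weighted form of the expected-miss loss~\cite{karatzas}. Logarithmic laws for Bayesian detection delay are due to Tartakovsky and Veeravalli~\cite{tv}; see also~\cite{tart}. They are the closest mathematical precedent for Theorem~\ref{thm:main}. They assume an exogenous change point and convergent normalized log-likelihood ratios, and they evaluate moments of the delay. Here the observations may drive the change, no limit need exist, and the conclusion describes every exactly optimal rule path by path.

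\subsection{Online Learning of Draft Lengths}

UCB-SpecStop~\cite{sun} and BanditSpec~\cite{banditspec} treat configurations as bandit arms. Anand et al.~\cite{anand} learn a context-dependent length that is fixed before drafting, with regret $O(T^{4/5})$ in the realizable stationary case. Cayci et al.~\cite{cayci} exploit censored feedback for ratio objectives. These works do not determine how the minimax regret depends on the delay.

Three ideas in Section~\ref{sec:online} have older sources. Biasing a plug-in decision under an asymmetric loss is familiar from inventory control~\cite{hayes}. Shared parameters are known to permit bounded regret~\cite{munos}. The change-of-measure method goes back to Lai and Robbins~\cite{lai}.

\section{System Model and Problem Formulation}
\label{sec:model}

This section recalls the costs of~\cite{sun}, replaces its acceptance model by a general one, and states the stopping problem in Definition~\ref{def:osp}. Logarithms are natural, $x^\pm=\max(\pm x,0)$, $1/0=\infty$ and $1/\infty=0$.

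\subsection{Distributed Inference Architecture}

The edge spends $c_d>0$ on each draft token. The cloud spends $(k+1)c_v$, with $c_v>0$, to verify $k$ tokens and add one of its own. The one-way delay has mean $d\ge0$. Unless stated otherwise, it is independent of the content and is not observed before transmission. We call this the \emph{constant channel}. With
\[
a=c_d+c_v,\qquad b=2d+c_v,
\]
a round of length $k$ takes expected time $ak+b$.

\subsection{Token Acceptance Model}

Imagine that the draft is continued forever. Let $L\ge0$ be the number of its tokens that precede the first rejection under left-to-right verification. A round of length $k$ then outputs $1+\min(L,k)$ tokens. Let the filtration $(\F_n)_{n\ge1}$ describe what the edge knows after drafting $n$ tokens.

\begin{assumption}[General Acceptance]
\label{asm:general}
The joint law of $L$ and the observations does not depend on $d$, and $\E L<\infty$.
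\end{assumption}

This assumption is in force throughout. Define
\[
Q_n=\PP(L\ge n\mid\F_n),\qquad M_n=\PP(L>n\mid\F_n).
\]
Since $\E[Q_{n+1}\mid\F_n]=M_n\le Q_n$, the process $Q$ is a supermartingale. It need not decrease, because later observations can raise confidence in earlier tokens.

Two special cases will recur. In the \emph{blind model}, $\F_n$ is trivial. The setting of~\cite[Thm.~4]{sun} is the blind model with $Q_n=\alpha^n$. In the \emph{product model}, $\F_n$ determines a number $\alpha_n\in[0,1]$, and given all observations the tokens are accepted independently with these probabilities. Then $Q_n=\alpha_1\cdots\alpha_n$ is nonincreasing.

\subsection{Cost-Per-Token Objective}

A \emph{rule} is a stopping time $\tau\ge1$ with $\E\tau<\infty$. Since $\{\tau\ge n\}\in\F_n$, its expected output is
\[
B(\tau)=1+\E\min(L,\tau)=1+\E\sum_{n\le\tau}Q_n .
\]
This lies between $1$ and $B_\infty=1+\E L$. The cost per token is
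\[
C(\tau,d)=\frac{a\E\tau+b}{B(\tau)} .
\]

\subsection{Optimal Stopping Formulation}

\begin{definition}[Content-Adaptive Speculation]
\label{def:osp}
Let $\lambda(d)=\inf_\tau C(\tau,d)$ and $\theta=\theta(d)=a/\lambda(d)$. A rule is \emph{optimal} if it attains $\lambda(d)$.
\end{definition}

The bounds on $B$ and the rule $\tau\equiv1$ give
\begin{equation}
\label{eq:lambda}
b/B_\infty\le\lambda(d)\le a+b,
\end{equation}
so $\theta=\Theta(1/d)$. Define the \emph{excess} of a rule by
\begin{equation}
\label{eq:gamma}
\Gamma(\tau)=\E\tau+\frac ba-\frac{B(\tau)}\theta
=\frac{B(\tau)}a\bigl(C(\tau,d)-\lambda(d)\bigr).
\end{equation}
Its infimum is $0$, because $B$ is bounded. Putting $S_n=\sum_{j\le n}(Q_j/\theta-1)$, we therefore have
\begin{equation}
\label{eq:snell}
\Gamma(\tau)=\sup_\sigma\E S_\sigma-\E S_\tau .
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

We first locate the optimal rules on a constant channel (\S\ref{subsec:const}) and on a modulated channel (\S\ref{subsec:markov}). We then prove the main theorem (\S\ref{subsec:phase}) and compare adaptive rules with fixed lengths (\S\ref{subsec:voi}).

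\subsection{Constant Mean Delay}
\label{subsec:const}

With essential suprema taken over rules $\sigma>n$, define the index and the continuation value
\begin{align*}
G_n&=\esssup_{\sigma>n}\frac{\E\bigl[\sum_{j=n+1}^\sigma Q_j\mid\F_n\bigr]}{\E[\sigma-n\mid\F_n]},\\
W_n&=\esssup_{\sigma>n}\E[S_\sigma-S_n\mid\F_n].
\end{align*}
The index does not depend on $d$. Taking $\sigma=n+1$ for a lower bound, and using $\sigma-n\ge1$ for an upper bound, gives
\begin{equation}
\label{eq:G}
M_n\le G_n\le\E[(L-n)^+\mid\F_n].
\end{equation}
In the same way, $-1\le W_n\le\E[L\mid\F_n]/\theta$.

\begin{theorem}[Index Rule and Delay Monotonicity]
\label{thm:index}
Every rule $\tau$ satisfies
\begin{equation}
\label{eq:excess}
\Gamma(\tau)=\E\Bigl[W_\tau^++\sum_{1\le n<\tau}W_n^-\Bigr].
\end{equation}
Let $\tau^-(d)=\min\{n:G_n\le\theta\}$ and $\tau^+(d)=\min\{n:G_n<\theta\}$. Then $\tau^-(d)$ is optimal, and every optimal rule lies between $\tau^-(d)$ and $\tau^+(d)$ almost surely. If $d<d'$, then $\tau^+(d)\le\tau^-(d')$.
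\end{theorem}

\begin{proof}
The Snell envelope of $S$ is $U_n=S_n+W_n^+$. It satisfies $\E U_1=\sup_\sigma\E S_\sigma$ and the Bellman equation $\E[U_{n+1}\mid\F_n]=S_n+W_n$~\cite{chow}. Hence $U_n+\sum_{j<n}W_j^-$ is a martingale. At time $n\wedge\tau$ its absolute value is at most
\[
(2+1/\theta)\tau+\E[L\mid\F_{n\wedge\tau}]/\theta,
\]
which is uniformly integrable in $n$. Optional stopping and~\eqref{eq:snell} give~\eqref{eq:excess}.

By the definitions, $W_n\le0$ if and only if $G_n\le\theta$. If $G_n<\theta$, then $W_n\le G_n/\theta-1<0$. By~\eqref{eq:excess}, an optimal rule thus has $G_\tau\le\theta$, and $G_n\ge\theta$ for $n<\tau$. So $\tau^-\le\tau\le\tau^+$.

Applied to $\tau^-\wedge n$, identity~\eqref{eq:excess} gives $\Gamma(\tau^-\wedge n)\le\E L/\theta$. By~\eqref{eq:gamma}, $\E(\tau^-\wedge n)\le2B_\infty/\theta$ for all $n$. Thus $\tau^-$ is a rule, and~\eqref{eq:excess} shows that $\Gamma(\tau^-)=0$.

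Finally, $\lambda(d')\ge\lambda(d)+2(d'-d)/B_\infty$, so $\theta(d')<\theta(d)$. This proves the last claim.
\end{proof}

\subsection{Markov-Modulated Extension}
\label{subsec:markov}

If the edge also watches the channel, it may keep drafting while it waits for a good state. Let $\F_n$ now include the channel observations.

\begin{assumption}[Modulated Channel]
\label{asm:channel}
Stopping at step $n$ incurs a one-way delay with conditional mean $d\,\delta_n$, where $\delta_n\in[1,\bar\delta]$ is $\F_n$-measurable and does not depend on $d$. For some constant $H$, the return times $\rho_n=\min\{j>n:\delta_j=1\}$ satisfy $\E[\rho_n-n\mid\F_n]\le H$.
\end{assumption}

Any finite irreducible Markov channel that is independent of the content qualifies, when its positive mean delays are scaled by a common factor. The constant channel is the case $\delta_n\equiv1$, $H=1$.

The numerator of $C(\tau,d)$ becomes $a\E\tau+c_v+2d\,\E\delta_\tau$, and we define $\lambda$ and $\theta$ from this cost. Now $b/B_\infty\le\lambda\le a+\bar\delta b$, so again $\theta=\Theta(1/d)$.

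\begin{proposition}[Bracketing of Optimal Rules]
\label{prop:bracket}
Under Assumption~\ref{asm:channel}, an optimal rule exists. Every optimal rule $\tau$ satisfies, almost surely,
\begin{equation}
\label{eq:bracket}
\begin{aligned}
\tau&\ge\min\{n:M_n\le H\theta\},\\
\tau&\le\min\{n:G_n<\theta,\ \delta_n=1\}.
\end{aligned}
\end{equation}
Moreover, $\rho_n/n\to1$ almost surely.
\end{proposition}

\begin{proof}
As in~\eqref{eq:snell}, a rule is optimal exactly when it maximizes the expected payoff $\E[S_\tau-2d\delta_\tau/a]$. A maximizing stopping time exists whenever the payoffs have an integrable upper bound and tend to $-\infty$~\cite[Ch.~3]{ferguson}. Both conditions hold, because the $n$-th payoff is at most $\sum_jQ_j/\theta-n$ and $\E\sum_jQ_j=\E L$. The same bound shows that the maximizer has finite mean.

On the event $\{\tau=n,\ M_n>H\theta\}$, continuing to $\rho_n$ does not increase the delay. It raises the conditional payoff by at least $M_n/\theta-H>0$. On the event $\{\tau>n,\ G_n<\theta,\ \delta_n=1\}$, stopping at $n$ does not increase the delay either. It raises the conditional payoff by at least $1-G_n/\theta>0$. Both events lie in $\F_n$, so both are null when $\tau$ is optimal.

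By Markov's inequality, $\PP(\rho_n-n>\lceil2H\rceil\mid\F_n)\le1/2$. Iterating gives $\PP(\rho_n-n>i\lceil2H\rceil)\le2^{-i}$. The Borel--Cantelli lemma yields the last claim.
\end{proof}

From now on, $\tau_d$ denotes any optimal rule for delay $d$, modified on a null set so that~\eqref{eq:bracket} holds for all $d$ on one event of probability one.

\subsection{Phase Transition and Logarithmic Scaling}
\label{subsec:phase}

The index depends on the law of the entire future and is rarely computable. The next lemma compares it with $Q_n$ on an exponential scale.

\begin{lemma}[Pathwise Comparison]
\label{lem:compare}
Suppose that $Q$ is nonincreasing and put $\kappa=1$, or that $\E L^p<\infty$ for some $p>1$ and put $\kappa=p/(p-1)$. There is an almost surely finite random variable $Z\ge1$ such that, for all $j>n\ge1$,
\[
Q_j\le Zn^2M_n,\qquad G_n\le ZQ_n^{1/\kappa}.
\]
\end{lemma}

\begin{proof}
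Given $\F_n$, the process $(Q_j)_{j>n}$ is a nonnegative supermartingale with initial mean $M_n$. The maximal inequality gives, for $u>0$,
\[
\PP\Bigl(\sup_{j>n}Q_j>un^2M_n\Bigr)\le\frac1{un^2}.
\]
Summing over $n$ and letting $u\to\infty$ proves the first bound.

If $Q$ is nonincreasing, then $G_n\le Q_n$ by definition. In the other case, \eqref{eq:G} and H\"older's inequality give
\[
G_n\le\E[L\mathbf 1_{\{L\ge n\}}\mid\F_n]\le\E[L^p\mid\F_n]^{1/p}Q_n^{1/\kappa}.
\]
The martingale $\E[L^p\mid\F_n]$ converges, so it is almost surely bounded.
\end{proof}

Define the \emph{survival exponents}
\[
\underline\mu=\liminf_{n\to\infty}\frac1n\log\frac1{Q_n},\qquad
\overline\mu=\limsup_{n\to\infty}\frac1n\log\frac1{Q_n}.
\]
They take values in $[0,\infty]$. They may be random, for example when prompts differ in difficulty.

\begin{theorem}[Critical Delay and Sharp Logarithmic Scaling]
\label{thm:main}
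Under Assumption~\ref{asm:general}, the following hold.
\begin{enumerate}
\item \textit{Critical delay.} On the constant channel, let $g=\|G_1\|_\infty$ and
\begin{equation}
\label{eq:dc}
d_c=\frac{a\bigl(1+\PP(L\ge1)\bigr)}{2g}-\frac{c_d+2c_v}2 .
\end{equation}
The rule $\tau\equiv1$ is optimal if and only if $d\le d_c$. It is the only optimal rule if $d<d_c$.

\item \textit{Exact scaling.} Let Assumption~\ref{asm:channel} hold. Suppose that $Q$ is nonincreasing, or that all moments of $L$ are finite. Then, almost surely,
\begin{equation}
\label{eq:law}
\liminf_{d\to\infty}\frac{\tau_d}{\log d}=\frac1{\overline\mu},\qquad
\limsup_{d\to\infty}\frac{\tau_d}{\log d}=\frac1{\underline\mu}.
\end{equation}

\item \textit{Finitely many moments.} Let Assumption~\ref{asm:channel} hold, and suppose only that $\E L^p<\infty$ for some $p>1$. Then, almost surely, each left side in~\eqref{eq:law} lies between the corresponding right side and $p/(p-1)$ times that value.
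\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, suppose that $\tau\equiv1$ is optimal. Then $\theta=a/C(1,d)$, and $g\le\theta$ by Theorem~\ref{thm:index}. Conversely, suppose that $g\le a/C(1,d)$. Since $a/C(1,d)\le\theta$, we get $\tau^-\equiv1$. If the inequality is strict, then also $\tau^+\equiv1$. Finally,
\[
C(1,d)=\frac{c_d+2c_v+2d}{1+\PP(L\ge1)},
\]
so $g\le a/C(1,d)$ is equivalent to $d\le d_c$, and likewise for the strict inequalities.

For parts~2 and~3, take $\kappa$ and $Z$ from Lemma~\ref{lem:compare}. Fix an outcome on which that lemma and~\eqref{eq:bracket} hold and $\rho_j/j\to1$. We claim that, for all $j$ and $d$,
\begin{align}
Q_j>ZHj^2\theta\ &\Longrightarrow\ \tau_d\ge j,\label{eq:A}\\
Z^2j^2Q_j^{1/\kappa}<\theta\ &\Longrightarrow\ \tau_d\le\rho_j.\label{eq:B}
\end{align}
If $\tau_d<j$, then~\eqref{eq:bracket} gives $M_n\le H\theta$ for some $n<j$, and hence $Q_j\le ZHj^2\theta$. This proves~\eqref{eq:A}. For~\eqref{eq:B}, apply both bounds of the lemma and $M_j\le Q_j$ to get
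\[
G_{\rho_j}\le ZQ_{\rho_j}^{1/\kappa}\le Z(Zj^2Q_j)^{1/\kappa}\le Z^2j^2Q_j^{1/\kappa}.
\]
Since $\delta_{\rho_j}=1$, the claim follows from~\eqref{eq:bracket}.

Fix $0<u<v<\infty$, and recall that $\theta=\Theta(1/d)$. Suppose that $j\sim(\log d)/v$ and $Q_j\ge e^{-uj}$. Then $Q_j\ge d^{-u/v-o(1)}$, so~\eqref{eq:A} applies for large $d$. There are two cases.
\begin{itemize}
\item If $\overline\mu<u$, then $Q_j\ge e^{-uj}$ for all large $j$. Taking $j=\lfloor(\log d)/v\rfloor$ gives $\liminf\tau_d/\log d\ge1/v$.
\item If $\underline\mu<u$, then $Q_j\ge e^{-uj}$ for infinitely many $j$. Taking $d=e^{vj}$ gives $\limsup\tau_d/\log d\ge1/v$.
\end{itemize}
Next suppose that $j\sim\kappa(\log d)/u$ and $Q_j\le e^{-vj}$. Then $Q_j^{1/\kappa}\le d^{-v/u+o(1)}$, so~\eqref{eq:B} applies for large $d$ and gives $\tau_d\le(1+o(1))j$.
\begin{itemize}
\item If $\underline\mu>v$, then $Q_j\le e^{-vj}$ for all large $j$. Taking $j=\lceil\kappa(\log d)/u\rceil$ gives $\limsup\tau_d/\log d\le\kappa/u$.
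\item If $\overline\mu>v$, then $Q_j\le e^{-vj}$ for infinitely many $j$. Taking $d=e^{uj/\kappa}$ gives $\liminf\tau_d/\log d\le\kappa/u$.
\end{itemize}
In each of the four cases, let $u$ and $v$ tend to the exponent concerned. If no admissible pair exists, the bound to be proved is trivial. This proves part~3, and part~2 for nonincreasing $Q$. If all moments are finite, let $p\to\infty$ through the integers in part~3.
\end{proof}

Under the hypotheses of part~2, we have $\tau_d=\Theta(\log d)$ on exactly those paths where $0<\underline\mu\le\overline\mu<\infty$. For $0<\mu<\infty$, we have $\tau_d\sim(\log d)/\mu$ exactly where both exponents equal $\mu$. This answers \textbf{Q1}.

In the blind geometric model, $g=\alpha^2$ and both exponents equal $\log(1/\alpha)$. We thus recover the critical delay and the scaling law of~\cite[Thm.~4]{sun}. In general, the moment condition cannot be removed.

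\begin{proposition}[Sharpness of the Moment Condition]
\label{prop:sharp}
For each $p\ge1$ and $\mu>0$ there is a constant-channel model with $\E L^p<\infty$ and an event of probability $1/2$ on which $\underline\mu=\overline\mu=\mu$, and on which
\[
\frac{\tau_d}{\log d}\to\frac p{(p-1)\mu}\ \text{ if }p>1,\qquad
\tau_d=\Omega(\sqrt d)\ \text{ if }p=1 .
\]
\end{proposition}

\begin{proof}
Let $\PP(J=0)=\frac12$ and $\PP(J=j)=\frac12(e^\mu-1)e^{-\mu j}$ for $j\ge1$. Put $L=l_J$, where $l_0=0$ and
\[
l_j=j+\bigl\lceil(e^{\mu j}/j^2)^{1/p}\bigr\rceil .
\]
Then $\E L^p<\infty$. Let $\F_n$ be generated by the events $\{J=1\},\dots,\{J=n\}$.

Work on $\{J=0\}$. The atom of $\F_n$ containing this event is $\{J=0\}\cup\{J>n\}$, so $Q_n=\Theta(e^{-\mu n})$. Consider the rule that stops at $n+1$ unless $J=n+1$, in which case it stops at $l_{n+1}$. It shows that $G_n\ge y_n/(1+y_n)$, where $y_n=\PP(J=n+1\mid\F_n)(l_{n+1}-n)$. Hence, for some $c>0$,
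\[
G_n\ge c\,n^{-2/p}e^{-\mu n(1-1/p)} .
\]
By Theorem~\ref{thm:index}, an optimal rule cannot stop until the right side is at most $\theta=O(1/d)$. This gives both lower bounds. Theorem~\ref{thm:main}(3) gives the matching upper bound for $p>1$.
\end{proof}

For stationary content the exponent is explicit. The fluctuations of the length can also be identified.

\begin{corollary}[Stationary Content]
\label{cor:ergodic}
Consider the product model under Assumption~\ref{asm:channel}, with $(\alpha_n)$ stationary and ergodic. Let $\mu=\E\log(1/\alpha_1)$. Then $\mu>0$ and $\tau_d/\log d\to1/\mu$ almost surely. If $\mu<\infty$ and $(\log(1/Q_n)-\mu n)/\sqrt n\Rightarrow\mathcal N(0,s^2)$ with $s>0$, then
\[
\frac{\tau_d-(\log d)/\mu}{\sqrt{\log d}}\Rightarrow\mathcal N(0,s^2/\mu^3).
\]
\end{corollary}

\begin{proof}
If $\mu=0$, every token is accepted, contrary to $\E L<\infty$. By the ergodic theorem both exponents equal $\mu$, so Theorem~\ref{thm:main}(2) gives the first limit.

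For the second, fix $z\in\mathbb R$ and let $j=\lfloor(\log d)/\mu+z\sqrt{\log d}\rfloor$. With $\kappa=1$, the premises of~\eqref{eq:A} and~\eqref{eq:B} both compare $\log(1/Q_j)$ with $\log d+o(\sqrt{\log d})$. Writing $\Phi$ for the standard normal distribution function, we obtain
\[
\limsup_d\PP(\tau_d<j)\le\Phi(z\mu^{3/2}/s)\le\liminf_d\PP(\tau_d\le\rho_j).
\]
The claim follows, because $\E(\rho_j-j)\le H$ and $\Phi$ is continuous.
\end{proof}

\subsection{Value of Content Information}
\label{subsec:voi}

We return to the constant channel to answer \textbf{Q2}. Define the value of information as $\mathrm{VOI}(d)=\min_kC(k,d)-\lambda(d)$.

\begin{theorem}[Adaptive Rules versus Fixed Lengths]
\label{thm:voi}
\mbox{}
\begin{enumerate}
\item Suppose that $\PP(L\ge k)=\alpha^k$ with $0<\alpha<1$, and allow arbitrary observations. Then $\underline\mu\ge\log(1/\alpha)$ almost surely. If both exponents equal a constant $\mu$, then $\E\tau_d/\log d\to1/\mu$ and
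\[
\frac{\mathrm{VOI}(d)}{\log d}\to a(1-\alpha)\Bigl(\frac1{\log(1/\alpha)}-\frac1\mu\Bigr).
\]
\item For each $\nu>1$ there is a stationary ergodic product model in which $\tau_d=\Theta(\log d)$ almost surely, while the best fixed length and $\mathrm{VOI}(d)$ are both $\Omega(d^{1/\nu})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part~1, $\E Q_n=\alpha^n$. By Markov's inequality and the Borel--Cantelli lemma, $Q_n\le n^2\alpha^n$ for all large $n$. This bounds $\underline\mu$. By Theorem~\ref{thm:index} and~\eqref{eq:G},
\[
\PP(\tau_d>n)\le\PP(G_n\ge\theta)\le B_\infty\alpha^n/\theta .
\]
So $\tau_d/\log d$ is uniformly integrable for $d\ge2$, and~\eqref{eq:law} gives $\E\tau_d/\log d\to1/\mu$.

We next show that
\begin{equation}
\label{eq:cost}
B_\infty\lambda(d)=b+(a/\mu+o(1))\log d .
\end{equation}
The lower bound follows from $B(\tau_d)\le B_\infty$. For the upper bound, put $d'=d\log^2d$ and $\tau'=\tau_{d'}$. By~\eqref{eq:gamma}, $\tau'$ minimizes $\E\tau+\E(L-\tau)^+/\theta(d')$. The fixed length $\lceil\log d'/\log(1/\alpha)\rceil$ makes this quantity $O(\log d)$. Therefore
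\[
B_\infty-B(\tau')=\E(L-\tau')^+=o(1/d),
\]
and $C(\tau',d)=(b+a\E\tau')/B_\infty+o(1)$. Since $\log d'\sim\log d$, this proves~\eqref{eq:cost}. Now apply~\eqref{eq:cost} to the blind model as well, subtract, and use $B_\infty=1/(1-\alpha)$.

For part~2, take a stationary renewal process on the integers whose gap $V$ satisfies $\PP(V\ge j)=j^{-\nu-1}$ for $j\ge1$. Its first positive epoch $V_0$ has $\PP(V_0=j)=\PP(V\ge j)/\E V$. Thus $\E V_0<\infty$ and $\PP(V_0>k)=\Theta(k^{-\nu})$. Let $\alpha_n=1/2$ at the epochs and $\alpha_n=1$ elsewhere. Then $1+\E L=\E V_0+\E V<\infty$, and Corollary~\ref{cor:ergodic} applies with $\mu=(\log2)/\E V$.

By Theorem~\ref{thm:index} and~\eqref{eq:G} in the blind model, an optimal fixed length $k$ has $\PP(L>k)=O(1/d)$. Since $\PP(L>k)\ge\PP(V_0>k+1)$, we get $k=\Omega(d^{1/\nu})$. Its cost is at least $(b+ak)/B_\infty$. In contrast, the rule that stops at the $\lceil\log_2d\rceil$-th epoch has $\E\tau=O(\log d)$ and $\E(L-\tau)^+\le2\E V/d$. Its cost is $b/B_\infty+O(\log d)$.
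\end{proof}

Every rule pays at least $b/B_\infty$ per token. The savings in Theorem~\ref{thm:voi} concern the remainder, which is the part that a controller can influence.

As an example, let the edge observe only i.i.d.\ probabilities $\alpha_n$ with mean $\alpha$. Then $M_n=\alpha Q_n$ is nonincreasing, so $G_n=\alpha Q_n$. Suppose that $\alpha_n$ is $0.99$ with probability $0.8$ and $0.04$ otherwise. Then $L$ is exactly geometric with $\alpha=0.8$. The best fixed length grows like $4.48\log d$, whereas the optimal rule drafts about $1.53\log d$ tokens. In~\eqref{eq:dc}, $g$ rises from $0.64$ to $0.792$, so the transition comes at a smaller delay.

\section{Online Learning Algorithm}
\label{sec:online}

We now address \textbf{Q3}. The difficulty is that errors are asymmetric. Drafting $s$ tokens too many costs about $s$ token times, whereas drafting $s$ too few costs exponentially in $s$. We state the learning problem (\S\ref{subsec:form}), give an algorithm (\S\ref{subsec:alg}), bound its regret (\S\ref{subsec:upper}), and prove a matching lower bound (\S\ref{subsec:lower}).

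\subsection{Learning Formulation}
\label{subsec:form}

Fix an integer $m\ge1$ and numbers $0<\eta\le1/m$ and $0<\alpha_-<\alpha_+<1$.

\begin{assumption}[Finite-State Acceptance]
\label{asm:tags}
Rounds are i.i.d. In each round, draft token $n$ carries an observed tag $X_n\in\{1,\dots,m\}$, such as a confidence bucket, and $\F_n=\sigma(X_1,\dots,X_n)$.
\begin{enumerate}
\item[(a)] The tags form a Markov chain with an arbitrary transition matrix $P$ and an initial law $\pi$ satisfying $\min_x\pi_x\ge\eta$.
\item[(b)] Given the tags, tokens are accepted independently with probabilities $\alpha(X_n)\in[\alpha_-,\alpha_+]$.
\item[(c)] The delay is independent of the content, lies in $[0,D_{\max}]$, and has mean $d\ge\eta D_{\max}$.
\end{enumerate}
\end{assumption}

The unknown parameter $\omega=(\pi,P,\alpha(\cdot),d/D_{\max})$ ranges over the compact convex set $\mathcal P$ defined by these constraints. The learner knows $\mathcal P$, $c_d$, $c_v$ and $D_{\max}$. Before round $t$ it chooses a rule $\hat\tau_t$, possibly at random. It then sees the drafted tags, the number of accepted tokens, and the delay.

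\begin{definition}[Regret]
With each cost evaluated given the past,
\[
R(T)=\sum_{t=1}^T\bigl(C(\hat\tau_t,d)-\lambda(d)\bigr).
\]
\end{definition}

The benchmark is the optimal adaptive rule. For $m=1$, acceptance is geometric, rules are fixed lengths, and $R(T)$ is the regret of~\cite{sun} whenever its arm set contains an optimal length.

Put $\ell=\log(D_{\max}/a)$. In this section, $\lesssim$ and $\asymp$ hide positive constants that depend only on $(m,\eta,\alpha_-,\alpha_+)$. The named constants $c,c_0,c_1,c_2,\beta,\ell_0$ depend only on the same quantities. We assume that $\ell\ge\ell_0$, with $\ell_0$ sufficiently large. Since $1\le B(\tau)\le1/(1-\alpha_+)$, equations~\eqref{eq:lambda} and~\eqref{eq:gamma} give
\begin{equation}
\label{eq:reduce}
|\log(1/\theta)-\ell|\lesssim1,\qquad R(T)\asymp a\sum_{t\le T}\Gamma(\hat\tau_t).
\end{equation}

\subsection{Margin-SpecStop Algorithm}
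\label{subsec:alg}

Let
\[
K=\Bigl\lceil\frac{\log(2+2D_{\max}/a)}{\log(1/\alpha_+)}\Bigr\rceil\asymp\ell .
\]
Write $\E_x$ for the expectation when the chain starts at $X_0=x$, and put $\Pi_j=\alpha(X_1)\cdots\alpha(X_j)$. By the Markov property, $G_n=Q_n\phi(X_n)$, where
\begin{equation}
\label{eq:phi}
\phi(x)=\sup_{\sigma\ge1}\frac{\E_x\sum_{j=1}^\sigma\Pi_j}{\E_x\sigma}\in[\alpha_-,\alpha_+].
\end{equation}
For each parameter and each tag sequence, define the \emph{score}
\[
Y_n(\omega)=\sum_{i\le n}\log\alpha(X_i)+\log\phi(X_n)-\log\theta .
\]
Thus $Y_n=\log(G_n/\theta)$, and it is optimal to stop as soon as $Y_n\le0$. By~\eqref{eq:lambda}, $\alpha_+^{K+1}<\theta$, so $Y_K<0$ for every $\omega\in\mathcal P$.

Algorithm~\ref{alg:main} estimates $\omega$ and continues past the estimated threshold by a margin $h_t$. The margin is proportional to $K^2/t$, the squared scale of the error in the score. This offsets the exponential cost of stopping early.

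\begin{algorithm}[t]
\caption{Margin-SpecStop}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\mathcal P$, $c_d$, $c_v$, $D_{\max}$, margin constant $\beta$
\FOR{$t=1,2,\dots$}
\STATE From earlier rounds, compute the empirical law of $X_1$, the empirical law of $X_2$ given $X_1$, the acceptance frequency of the first token given $X_1$, and the mean delay divided by $D_{\max}$. Empty averages are $0$.
\STATE Let $\hat\omega_t$ be the Euclidean projection of this vector onto $\mathcal P$, and set $h_t=\beta K^2/t$.
\STATE Draft until $Y_n(\hat\omega_t)\le-h_t$ or $n=K$, then transmit.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\ell\ge\ell_0$ we have $Y_1\ge\log(\alpha_-^2/\theta)>0$ throughout $\mathcal P$. The algorithm therefore always drafts at least two tokens. The data used in Line~2 are thus i.i.d.\ and unaffected by its decisions.

\subsection{Regret Guarantee}
\label{subsec:upper}

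The first lemma relates the loss to the score and controls the score's dependence on $\omega$. The second bounds the estimation error.

\begin{lemma}[Stability of the Score]
\label{lem:stable}
We have $W_n^+\lesssim(e^{Y_n}-1)^+$ and $W_n^-\lesssim(1-e^{Y_n})^+$. If $\omega,\omega'\in\mathcal P$ and $\epsilon=\|\omega-\omega'\|$, then, for all $n\le K$ and all tag sequences,
\[
\Bigl|\log\frac{\theta(\omega)}{\theta(\omega')}\Bigr|\lesssim\epsilon,\qquad
|Y_n(\omega)-Y_n(\omega')|\le c_0K\epsilon .
\]
\end{lemma}

\begin{proof}
Choose a constant integer $j_0$ with $\alpha_+^{j_0}\le\alpha_-$. Terms with $j>j_0$ have $\Pi_j<\alpha_-$. Hence, if a rule has ratio at least $\alpha_-$ in~\eqref{eq:phi}, truncating it at $j_0$ does not lower that ratio. So $\phi(x)$ is a maximum over the finitely many rules $\sigma\le j_0$.

The function $w(z,x)=\sup_\sigma\E_x\sum_{j=1}^\sigma(z\Pi_j-1)$ is nondecreasing in $z$, with Lipschitz constant at most $1/(1-\alpha_+)$. It vanishes at $z=1/\phi(x)$, because the supremum in~\eqref{eq:phi} is attained. Since $W_n=w(e^{Y_n}/\phi(X_n),X_n)$, the bounds on $W_n^\pm$ follow.

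Couple the two chains one step at a time. Their laws on $n$ tags then differ by $\lesssim n\epsilon$ in total variation. For a fixed rule $\tau\le K$, passing from $\omega$ to $\omega'$ therefore changes $\E\tau$ by $\lesssim K^2\epsilon$. It changes $\E[Q_n\mathbf 1_{\{\tau\ge n\}}]$ by $\lesssim n\alpha_+^{n-1}\epsilon$, and hence $B(\tau)$ by $\lesssim\epsilon$. It changes $b$ by at most $2D_{\max}\epsilon$. Since $aK^2\lesssim D_{\max}\lesssim b$ and $B\ge1$, the change in $\log C(\tau,d)$ is $\lesssim\epsilon$. Both parameters have an optimal rule bounded by $K$, so minimizing over such rules proves the bound on $\theta$.

The same coupling, applied to rules $\sigma\le j_0$, shows that $\log\phi(x)$ changes by $\lesssim\epsilon$. Each $\log\alpha(X_i)$ changes by at most $\epsilon/\alpha_-$. Adding the terms proves the bound on $Y_n$.
\end{proof}

\begin{lemma}[Concentration of the Score]
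\label{lem:conc}
Let $\xi_t=c_0K\|\hat\omega_t-\omega\|$. If the constant $\beta$ is large enough, then
\[
\PP(\xi_t\ge u)\lesssim e^{-u^2/(2h_t)}\qquad(t\ge1,\ u\ge0).
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, every tag occurs as $X_1$ in at least $\eta(t-1)/2$ earlier rounds, except with probability $me^{-\eta^2(t-1)/2}$. Given the first tags, each conditional frequency in Line~2 is an average of independent indicators. The other coordinates are averages of $t-1$ independent variables in $[0,1]$. Projection onto $\mathcal P$ does not increase the distance to $\omega$. Hoeffding's inequality and a union bound thus give
\[
\PP(\|\hat\omega_t-\omega\|\ge v)\lesssim e^{-c(t-1)v^2}+e^{-c(t-1)} .
\]
Only $v\le\operatorname{diam}\mathcal P$ matters. After decreasing $c$, the right side is therefore $\lesssim e^{-ctv^2}$. Take $\beta\ge c_0^2/(2c)$.
\end{proof}

Fix such a $\beta$. Let $\Delta$ be the smallest nonzero value of $|Y_n(\omega)|$ over $n\le K$ and all tag sequences, capped at $1$. There are finitely many such values, so $\Delta>0$.

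\begin{theorem}[Regret of Margin-SpecStop]
\label{thm:upper}
Under Assumption~\ref{asm:tags}, for $\ell\ge\ell_0$ and all $T\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{align}
\E R(T)&\lesssim a\bigl(\ell\sqrt T+\ell^2\log(1+T/\ell)\bigr),\label{eq:free}\\
\E R(T)&\lesssim a\,\ell^2\bigl(1/\Delta+\log\ell\bigr).\label{eq:gap}
\end{align}
\end{theorem}

\begin{proof}
Condition on the rounds before $t$. Write $\xi=\xi_t$, $h=h_t$, $\tau=\hat\tau_t$ and $Y_n=Y_n(\omega)$. We bound the two parts of~\eqref{eq:excess} with Lemma~\ref{lem:stable}.

A step $n<\tau$ contributes only if $Y_n<0$. Since the algorithm continued at that step, also $Y_n>-(\xi+h)$. Now $\log Q_n$ falls by at least $\log(1/\alpha_+)$ per step, and $\log\phi$ is bounded. So the number of such steps is $\lesssim\min(K,1+\xi+h)$. Each contributes $\lesssim\min(1,\xi+h)$, for a total $\lesssim\min(K,\xi+h)$.

The terminal term vanishes if $\tau=K$. Otherwise $Y_\tau\le\xi-h$. Altogether,
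\begin{equation}
\label{eq:round}
\Gamma(\hat\tau_t)\lesssim\xi+\min(K,h)+(e^{\xi-h}-1)^+ .
\end{equation}
By Lemma~\ref{lem:conc}, $\E\xi\lesssim\sqrt h$ and
\begin{align*}
\E(e^{\xi-h}-1)^+&=\int_0^\infty e^u\,\PP(\xi>h+u)\,du\\
&\lesssim\int_0^\infty e^{-h/2-u^2/(2h)}\,du\lesssim\sqrt h .
\end{align*}
Hence $\E\Gamma(\hat\tau_t)\lesssim\ell/\sqrt t+\min(\ell,\ell^2/t)$. Moreover,
\begin{equation}
\label{eq:sum}
\sum_{t\le T}\min\Bigl(\ell,\frac{\ell^2}t\Bigr)\asymp\sum_{t\le T}\frac{\ell^2}{\ell+t}\asymp\ell^2\log\Bigl(1+\frac T\ell\Bigr).
\end{equation}
Together with~\eqref{eq:reduce}, this proves~\eqref{eq:free}.

For~\eqref{eq:gap}, let $t_0=\lceil2\beta K^2/\Delta^2\rceil$. By~\eqref{eq:free}, the first $t_0$ rounds contribute $\lesssim a\ell^2(1/\Delta+\log\ell)$. For $t>t_0$ we have $h\le\Delta^2/2$. A nonzero term in~\eqref{eq:excess} requires $\Delta\le|Y_n|\le\xi+h$, and therefore $\xi\ge\Delta/2\ge h$. So~\eqref{eq:round} gives
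\[
\Gamma(\hat\tau_t)\lesssim(e^\xi-1)\mathbf 1_{\{\xi\ge\Delta/2\}} .
\]
Since $h\le1/2$, Lemma~\ref{lem:conc} gives $\E(e^\xi-1)^2\lesssim h$. By the Cauchy--Schwarz inequality,
\[
\sum_{t>t_0}\E\Gamma(\hat\tau_t)\lesssim\sum_{t\ge1}\frac K{\sqrt t}\,e^{-\Delta^2t/(16\beta K^2)}\lesssim\frac{K^2}\Delta .\qedhere
\]
\end{proof}

The gap-free bound of~\cite[Thm.~6]{sun} is $O\bigl(L_{\max}\sqrt{K_{\max}T\log(K_{\max}T)}\bigr)$, where $K_{\max}$ is the number of arms and $L_{\max}\ge2D_{\max}$. Its gap-dependent bound grows like $L_{\max}^2\log T$. Under Assumption~\ref{asm:tags}, Theorem~\ref{thm:upper} replaces these powers of the delay by powers of its logarithm, and~\eqref{eq:gap} does not grow with $T$.

A better analysis of UCB-SpecStop could not achieve this. That algorithm tries every arm, and in the geometric model a single trial of $k=1$ has excess $\Gamma(1)\ge\alpha^2/\theta-1\gtrsim d/a$.

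\subsection{Matching Lower Bound}
\label{subsec:lower}

Both terms of~\eqref{eq:free} are necessary. We use two standard inequalities~\cite{ls}. For laws $\PP,\PP'$ with $\mathrm{KL}(\PP\|\PP')\le I$ and any event $E$,
\begin{gather}
\PP(E)+\PP'(E^c)\ge\tfrac12e^{-I},\label{eq:BH}\\
\PP(E)\ge\tfrac12\ \Longrightarrow\ \PP'(E)\ge\tfrac14e^{-2I}.\label{eq:DP}
\end{gather}
The first is the Bretagnolle--Huber inequality. The second follows from the data-processing bound $I\ge\PP(E)\log(1/\PP'(E))-\log2$.

\begin{theorem}[Minimax Lower Bound]
\label{thm:lower}
For every $\ell\ge\ell_0$, every $T\ge1$ and every learner, some instance of Assumption~\ref{asm:tags} has
\[
\E R(T)\gtrsim a\bigl(\ell\sqrt T+\ell^2\log(1+T/\ell)\bigr).
\]
This holds even with a known deterministic delay and a constant acceptance probability.
\end{theorem}

\begin{proof}
Let the delay equal $D_{\max}$, and let the tags be i.i.d.\ uniform. Let $\alpha(\cdot)\equiv e^{-\gamma}$, where $\gamma$ lies between $\gamma_-=\log(1/\alpha_+)$ and $\gamma_+=\log(1/\alpha_-)$. Write $k_t$ for the realized length in round $t$, and $\Gamma_\gamma(k)\ge0$ for the excess of the fixed length $k$. The tags are independent of $L$, so~\eqref{eq:reduce} gives $\E R(T)\asymp a\sum_t\E\Gamma_\gamma(k_t)$.

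The length $k_t$ is a function of the earlier values of $L$ and of independent randomness whose law does not involve $\gamma$. The geometric laws of $L$ form an exponential family in $\gamma$ with bounded variance. Hence the laws of $k_t$ under $\gamma$ and $\gamma'$ have divergence at most $c_2t(\gamma-\gamma')^2$.

Put $r(\gamma)=\gamma^{-1}\log(1/\theta)$. By Lemma~\ref{lem:stable} and~\eqref{eq:reduce}, for $\ell\ge\ell_0$ the function $r$ is continuous, is at least $2$, and satisfies
\begin{equation}
\label{eq:slope}
r(\gamma')-r(\gamma)\ge3c_1\ell(\gamma-\gamma')\qquad(\gamma'<\gamma)
\end{equation}
for some $c_1>0$. By~\eqref{eq:gamma},
\[
\Gamma_\gamma(k)-\Gamma_\gamma(k-1)=1-e^{\gamma(r(\gamma)-k)}\qquad(k\ge2).
\]
It follows that, for $s>0$,
\begin{align}
k\ge r(\gamma)+s\ &\Longrightarrow\ \Gamma_\gamma(k)\gtrsim s,\label{eq:over}\\
k+1\le r(\gamma)-s\ &\Longrightarrow\ \Gamma_\gamma(k)\ge e^{\gamma_-s}-1.\label{eq:under}
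\end{align}
For~\eqref{eq:over}, each of the last $\lceil s/2\rceil$ increments up to $k$ is at least $1-e^{-\gamma s/2}\gtrsim\min(1,s)$. For~\eqref{eq:under}, use $\Gamma_\gamma(k)\ge\Gamma_\gamma(k)-\Gamma_\gamma(k+1)$.

\emph{The first term.} Let $w=(\gamma_+-\gamma_-)/3$. By~\eqref{eq:slope} and continuity, the middle third of $[\gamma_-,\gamma_+]$ contains a point $\gamma^\circ$ at which $j=r(\gamma^\circ)$ is an integer. Put $s=3c_1w\ell/\sqrt T$.

Under $\gamma^\circ+w/\sqrt T$, every $k\ge j$ has excess $\gtrsim s$, by~\eqref{eq:over}. Under $\gamma^\circ-w/\sqrt T$, every $k<j$ has excess $\gtrsim s$, by~\eqref{eq:under}. For $t\le T$, the two laws of $k_t$ have divergence at most $4c_2w^2$. Apply~\eqref{eq:BH} to $\{k_t\ge j\}$ and sum over $t$. One of the two instances has regret $\gtrsim aTs\asymp a\ell\sqrt T$.

\emph{The second term.} Let $T'=\min(T,\lfloor\ell^{3/2}\rfloor)$ and $\zeta=\min\{w,\,c_1\gamma_-/(4c_2)\}$. For $t\le T'$, put
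\begin{gather*}
\epsilon_t=\zeta\min(1,\ell/t),\qquad s_t=c_1\ell\epsilon_t,\\
E_t=\{k_t<r(\gamma_+)+s_t\}.
\end{gather*}
Then $s_t\ge c_1\zeta\sqrt\ell\ge1$.

Suppose first that, under $\gamma_+$, each $E_t$ has probability at most $1/2$. By~\eqref{eq:over} and~\eqref{eq:sum}, the regret under $\gamma_+$ is then
\[
\gtrsim a\sum_{t\le T'}s_t\asymp a\ell^2\log(1+T'/\ell).
\]
Otherwise, pick a $t\le T'$ for which $E_t$ has probability above $1/2$, and let $\gamma'=\gamma_+-\epsilon_t$. The divergence between the two laws of $k_t$ is at most
\[
c_2t\epsilon_t^2\le c_2\zeta\ell\epsilon_t\le\gamma_-s_t/4 .
\]
By~\eqref{eq:DP}, $E_t$ has probability at least $\frac14e^{-\gamma_-s_t/2}$ under $\gamma'$. On $E_t$, inequality~\eqref{eq:slope} and $s_t\ge1$ give $k_t+1\le r(\gamma')-s_t$. By~\eqref{eq:under}, round $t$ alone contributes
\[
\gtrsim a\,e^{-\gamma_-s_t/2}\bigl(e^{\gamma_-s_t}-1\bigr)\ge a\ell^3
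\]
to the regret under $\gamma'$, once $\ell_0$ is large. In both cases, some instance has regret $\gtrsim a\ell^2\log(1+T'/\ell)$.

If $T\le\ell^3$, then $\log(1+T/\ell)\lesssim\log(1+T'/\ell)$. If $T>\ell^3$, then $\ell^2\log(1+T/\ell)\le\ell T^{1/3}\log(1+T)\lesssim\ell\sqrt T$. The larger of the two lower bounds therefore has the stated order.
\end{proof}

\begin{remark}
The regret theorem of~\cite{sun} needs only bounded i.i.d.\ observations, whereas Theorem~\ref{thm:upper} uses an acceptance model. Some such model is necessary. Let $L\in\{1,2\}$ with $\PP(L=2)=q(1\pm\epsilon)$, where $q=2a/(a+b)$ and $\epsilon\le1/2$. Depending on the sign, either $k=1$ or every $k\ge2$ has cost gap $\gtrsim a\epsilon$. One round has divergence $\lesssim q\epsilon^2$. For $T\ge1/q$, take $\epsilon=1/(2\sqrt{qT})$. Then~\eqref{eq:BH} forces regret $\gtrsim\sqrt{adT}$, which is polynomial in the delay.
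\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The phase transition and the logarithmic law for edge-cloud speculation extend to general content. The critical delay is set by one index. The growth of the optimal draft is set by the decay rate of the drafter's posterior survival probability, with a sharp correction when only finitely many moments exist. Observing the content can turn a polynomial draft length into a logarithmic one. Under finite-state acceptance, learning the optimal rule has minimax regret $\Theta\bigl(\ell\sqrt T+\ell^2\log(1+T/\ell)\bigr)$ token times.

These results concern a single draft chain, left-to-right verification and linear costs. The regret bounds are tight in the delay and the horizon. We have not optimized their dependence on the number of tags or on the range of acceptance probabilities, and we have not treated learning on a modulated channel.

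\end{document}
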